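# The critical number of paths for an untruncated empirical regression method for backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regression scheme of Lemor, Gobet and Warin truncates its estimates at an a priori bound. We determine the cost of removing this step in the following setting. The forward process is a $d$-dimensional Brownian motion, the basis consists of hypercubes with edge proportional to the time step $1/N$, and there are $M\ge N^{d+1}$ paths, with $N^{-1/2}\log M\to\lambda<\infty$. The driver belongs to a Lipschitz class containing $|z|$ and the driver for differential interest rates. The terminal function is bounded, Lipschitz, non-negative, and bounded away from zero on a half-space.

For polynomial $M$, the computed price is $\exp\{(\kappa+o(1))\sqrt N\}$ in probability, where $\kappa>0$ is a Gaussian width measuring the nonlinearity of the driver. The price blows up if $\lambda<c_*\kappa$ and converges if $\lambda>c_*\kappa$, where $c_*=0.5766\ldots$ is explicit. For the mean squared error the threshold is exactly $2c_*\kappa$. On an example with constant solution, we also show that the statistical term of the known error bound, including its quadratic dependence on the truncation level, is attained up to logarithms. On the same example, blow-up persists for polynomial $M$ on bounded domains and with high-degree polynomial bases.

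*Keywords:* backward stochastic differential equations; empirical regressions; large deviations; lower bounds; truncation

## 1. Introduction

Let $W$ be a standard Brownian motion in $\mathbb R^d$, and consider the backward stochastic differential equation (BSDE)

$$-\mathrm dY_t=f(Y_t,Z_t)\,\mathrm dt-Z_t\cdot\mathrm dW_t,\qquad Y_1=\phi(W_1),\tag{1}$$

with Lipschitz data. This is a particularly simple case of the equations treated by Lemor, Gobet and Warin (2006), hereafter LGW. Their algorithm simulates $M$ paths on a grid of $N$ steps. At each date it solves least-squares problems and truncates the results. For suitable bases, they prove that a number of paths polynomial in $N$ gives a squared error of order $1/N$.

We ask how far the hypothesis of truncation can be weakened. Since (1) is a special case of the model of LGW, lower bounds for it limit any improvement of their general theorem.

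### 1.1. Applications

Drivers that are convex and nonlinear in $z$ appear in pricing with different lending and borrowing rates (Bergman 1995) and in the control of a drift (El Karoui *et al.* 1997). There $Y_0$ is a price or a value, and we call it the price throughout. Explicit a priori bounds on $Y$ may be very conservative. It is therefore useful to know whether a generous truncation level, or none at all, is harmless.

### 1.2. Where the truncations come in

In LGW, truncation provides bounded function classes to which covering arguments apply. The error analyses of Gobet *et al.* (2005), Gobet and Turkedjiev (2016a, 2016b) and Bender and Meyer (2023) also concern truncated estimates. Gobet and Lemor (2008) give a theoretical motivation for the bounds and add that they seem to matter in experiments. We know of no earlier proof that they are needed for Lipschitz equations.

There is reason to think them superfluous for the hypercube basis. A regression on indicator functions is a local average, so it preserves bounds. Moreover, the scheme with exact conditional expectations and suitably bounded increments is stable in the supremum norm (see Chassagneux and Richou 2015).

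Now take $f=|z|$, and suppose that a simulated path is alone in its cell at some date. The regressions then interpolate, and the value carried by that path satisfies

$$\widehat Y_k=\widehat Y_{k+1}\,(1+|\xi_k|)\tag{2}$$

when $\widehat Y_{k+1}\ge0$, where $\xi_k$ is its clipped Brownian increment. Over a fixed time interval these factors multiply to $e^{c\sqrt N}$, whereas the path has weight $1/M$. Increasing $M$ moves the isolated paths further out but does not remove them.

### 1.3. Our contributions

We compute the outcome of this competition under Assumptions 1–3 below. Theorem 1 gives the growth exponent of the price and the critical number of paths, $\exp\{(c_*\kappa+o(1))\sqrt N\}$. Theorem 2 does the same for the error criterion of LGW. On the logarithmic scale, its critical number of paths is the square of the first.

Theorems 3 and 4 concern $f=|z|$, $\phi=1$ and polynomial $M$. Theorem 3 shows that the error really grows like the square of the chosen truncation level. Theorem 4 shows blow-up for other bases.

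The closest earlier result is that of Glasserman and Yu (2004). For American options with a fixed number of dates, and regression using the exact Gram matrix, they show that the number of paths must grow exponentially with the degree of a polynomial basis. Our thresholds concern the number of dates, and hold for a basis on which every single regression is stable.

Explicit schemes are known to blow up for superlinear coefficients: see Hutzenthaler *et al.* (2011) for forward equations and Lionnet *et al.* (2015) for BSDEs. Here the data are globally Lipschitz, and the blow-up has probability tending to one. The large variance of the estimator of $Z$ is also well known (Bender and Steiner 2012; Alanko and Avellaneda 2013). What we quantify is its multiplicative feedback into $Y$.

The proofs represent iterated averages by a random walk on the simulated paths. This device is familiar from averaging processes (Aldous and Lanoue 2012). The main difficulty is a large deviation lower bound for this walk *conditionally on the simulations*. Conditional and unconditional rates can differ for walks in space-time random environments (Yilmaz and Zeitouni 2010). We obtain the unconditional rate by making the walk alternate between long stays in nearly empty cells, where (2) applies, and short visits to crowded cells, where its law spreads out.

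### 1.4. Organization of this paper

Section 2 contains the setting and the results, and Section 3 gives examples. Theorems 1 and 2 are proved in Section 4, and Theorems 3 and 4 in Section 5.

## 2. The algorithm

### 2.1. Model

Let $\Theta\subset\mathbb R^d$ be compact and convex, with more than one point. Set

$$g(z)=\max_{\theta\in\Theta}\theta\cdot z,\qquad \kappa=\mathbb E\,g(W_1)>0.$$

**Assumption 1.** *For some constant $C_f$ and all $y,y',z,z'$,*

$$f(0,z)=g(z),\qquad f(y,z)-f(y',z')\le C_f|y-y'|+g(z-z').$$

**Assumption 2.** *The function $\phi$ is bounded, Lipschitz and non-negative. Its infimum over some half-space $\{x:x\cdot\mathbf e\ge x_0\}$, $|\mathbf e|=1$, is positive.*

The driver $f=g$ always satisfies Assumption 1. A general horizon $T$ reduces to $T=1$ by scaling, which replaces $\kappa$ by $\kappa\sqrt T$.

### 2.2. Notation

#### 2.2.1. Simulations

Put $h=1/N$ and $t_k=kh$. Let $W^1,\dots,W^M$ be independent copies of $W$, and write

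$$X_k^m=W^m_{t_k},\qquad \Delta W_k^m=X^m_{k+1}-X^m_k.$$

The vector $\xi_k^m$ is obtained by clipping each coordinate of $\Delta W_k^m$ to $[-R_0\sqrt h,R_0\sqrt h]$. We take $R_0=4\sqrt{\log N}$, which is the order recommended by LGW. This clipping is kept throughout.

Omitting the index $m$ gives a vector indexed by the paths. Products, functions and inequalities of such vectors are taken path by path. We set $\|u\|_{p,M}^p=M^{-1}\sum_m|u^m|^p$.

#### 2.2.2. Hypercubes

At each date, $\mathbb R^d$ is partitioned by a deterministic translate of the grid of cubes of edge $\delta$. The empirical regression on their indicators is the matrix $P_k$ for which $(P_ku)^m$ is the average of $u$ over the paths in the same cell as $X_k^m$. This matrix is doubly stochastic.

**Assumption 3.** *One has $\delta=ah$ for a fixed $a>0$, $M\ge N^{d+1}$, and $N^{-1/2}\log M\to\lambda\in[0,\infty)$.*

The optimal parameters of LGW (Corollary 1 with $\beta=1$) satisfy Assumption 3 with $\lambda=0$.

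#### 2.2.3. Constants

The letters $C,c$ denote positive constants that may vary between occurrences. They do not depend on $N$, the date or the truncation level. They may depend on parameters fixed in a proof. All estimates are for sufficiently large $N$.

### 2.3. Description of the algorithm

The time-discrete solution is given by $y_N=\phi$ and

$$hz_k(x)=\mathbb E[y_{k+1}(x')\xi_k^1],\qquad y_k(x)=\mathbb E[y_{k+1}(x')+hf(y_{k+1}(x'),z_k(x))],\tag{3}$$

where $x'=x+\Delta W_k^1$. No localization in space is needed, since $\phi$ is bounded and $f$ does not depend on $x$. We use two facts from LGW:

- The functions $y_k$ and $\sqrt h z_k$ are bounded and Lipschitz, uniformly in $k$ and $N$ (their Proposition 1).
- One has $|y_0(0)-Y_0|^2\le Ch$ (their Theorem 1 and Proposition 2).

The *untruncated algorithm*, evaluated on the simulated paths, is $\widehat Y_N=\phi(X_N)$ and

$$h\widehat Z_k=P_k(\widehat Y_{k+1}\xi_k),\qquad \widehat Y_k=P_k\big(\widehat Y_{k+1}+hf(\widehat Y_{k+1},\widehat Z_k)\big).\tag{4}$$

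All coordinates of $\widehat Y_0$ are equal, and we regard it as a number. The error criterion of Theorem 2 of LGW is

$$\mathcal E=\max_k\mathbb E\|\widehat Y_k-y_k(X_k)\|_{2,M}^2+h\sum_{k<N}\mathbb E\|\widehat Z_k-z_k(X_k)\|_{2,M}^2.$$

The *algorithm truncated at level $B$* clips each coordinate of $\widehat Z_k$ to $[-B/\sqrt h,B/\sqrt h]$, and $\widehat Y_k$ to $[-B,B]$, as soon as they are computed. We denote its output by $(\widehat Y^B,\widehat Z^B)$. It is the algorithm of LGW, with $B$ in the role of their a priori bound $C_y(R)$.

Only occupied cells enter these computations. One may also keep just the finitely many cells meeting $[-N,N]^d$. This changes the output with probability at most $e^{-cN^2}$. As the output is always bounded by $e^{CN}$, Theorems 1–3 are unaffected.

### 2.4. Main results

For $\gamma>0$ and $\lambda\ge0$, define

$$\Gamma(\gamma,\lambda)=\sup_{0<s\le1}\Big\{\gamma(1-s)-\lambda-\frac\lambda4\log\frac1s\Big\}.\tag{5}$$

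With $u=\lambda/(4\gamma)$, this equals $\gamma(1-5u+u\log u)$ if $u\le1$, and $-\lambda$ otherwise. Hence $\Gamma$ is continuous and has the sign of $c_*\gamma-\lambda$, where

$$c_*=4u_*=0.5766\ldots,\qquad u_*(5-\log u_*)=1,\quad 0<u_*<1.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\lambda<c_*\kappa$, then $N^{-1/2}\log\widehat Y_0\to\Gamma(\kappa,\lambda)>0$ in probability. In particular, if $M$ is at most polynomial in $N$, the limit is $\kappa$.*

*(b) If $\lambda>c_*\kappa$, then $\mathbb E|\widehat Y_0-Y_0|=O(\sqrt h)$.*

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\lambda<2c_*\kappa$, then $N^{-1/2}\log\mathcal E\to\Gamma(2\kappa,\lambda)>0$.*

*(b) If $\lambda>2c_*\kappa$, then $\mathcal E=O(h)$.*

*Remark 1.* The terms in (5) have a simple meaning on the scale $\sqrt N$. At time $t$, the cloud of paths ends near the radius $\sqrt{2t\log M}$. Reaching this boundary at time $s$ costs $\lambda$. Following it until time 1 costs $(\lambda/4)\log(1/s)$ and gains $\kappa(1-s)$. In a second moment the gain is doubled, while the cost is paid only once.

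We next consider finite truncation levels, for an equation whose solution is $Y=1$, $Z=0$.

**Theorem 3.** *Let $f=|z|$ and $\phi=1$. Suppose that Assumption 3 holds, and that $M\le N^A$ and $2\le B\le N^A$ for a fixed $A$. Then, for $k=\lfloor N/2\rfloor$,*

$$\mathbb E\|\widehat Y_k^B-1\|_{2,M}^2\ge\frac{c}{(\log N)^9}\,\frac{B^2N}{M\delta^d},\qquad \mathbb E\widehat Y_0^B-1\ge\frac{c}{(\log N)^9}\,\frac{BN}{M\delta^d}.$$

*Remark 2.* The first term in the bound of LGW is $CB^2M^{-1}\sum_k\mathbb EK_k^M$, where the rank $K_k^M$ is here the number of occupied cells. For polynomial $M$, Gaussian tails give $\mathbb EK_k^M\le C\delta^{-d}(\log N)^{d/2}$. So this term is attained up to logarithms, by the $Y$ component alone, in a problem with no discretization or projection error. In particular, $B^2$ cannot be replaced in it by the squared size of the solution.

The last result shows that blow-up is not tied to a very large domain or to local bases. In it, $P_k$ in (4) denotes the empirical regression on the stated space.

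**Theorem 4.** *Let $f=|z|$, $\phi=1$ and $N\le M\le N^A$. Use one of the following spaces for all regressions:*

*(a) the span of the indicators of the cubes of edge $ah$ that partition $]-a_N,a_N]^d$, where $a_N\to\infty$ arbitrarily slowly;*

*(b) the span of the indicators of a finite partition of $\mathbb R^d$ whose cells meeting a fixed neighbourhood of $0$ have diameter at most $(\log N)^{-4}$;*

*(c) the polynomials of total degree at most $n$, where $n\ge(\log N)^3$.*

*Then $\mathbb P(\widehat Y_0>N^b)\to1$ for every fixed $b$.*

Case (b) includes small hypercubes on a fixed domain, with the complement added as one more cell.

### 2.5. Accuracy and complexity

With hypercubes, the cost of either algorithm is $NM$, up to the cost of locating cells. Table 1 compares the required sample sizes.

**Table 1.** Number of paths for hypercubes of edge proportional to $h$

| Algorithm | Requirement | Number of paths |
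|---|---|---|
| Truncated at a fixed a priori bound (LGW) | Squared error $O(h)$ | A polynomial in $N$ suffices |
| Untruncated (Theorem 1) | $\widehat Y_0\to Y_0$ in probability | Threshold $\exp\{(c_*\kappa+o(1))\sqrt N\}$ |
| Untruncated (Theorem 2) | $\mathcal E\to0$ | Threshold $\exp\{(2c_*\kappa+o(1))\sqrt N\}$ |

## 3. Examples

For $f=\vartheta|z|$ with $\vartheta>0$, one has $\kappa=\vartheta\,\mathbb E|W_1|$. This equals $\vartheta\sqrt{2/\pi}$ in dimension one and is asymptotic to $\vartheta\sqrt d$ in high dimension.

Consider next the Black–Scholes model with volatility $\sigma$, risk premium $\theta$, lending rate $r$ and borrowing rate $R>r$. Its driver is

$$f(y,z)=-ry-\theta z+(R-r)(z/\sigma-y)^+.$$

Assumption 1 holds with $g(z)=-\theta z+(R-r)z^+/\sigma$. A put payoff, as a function of the terminal Brownian value, satisfies Assumption 2. Our cells are intervals of equal length in the log-price. For maturity $T$ and polynomial $M\ge N^2$, Theorem 1 gives

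$$\frac{\log\widehat Y_0}{\sqrt N}\longrightarrow\frac{R-r}{\sigma}\sqrt{\frac T{2\pi}}\qquad\text{in probability}.$$

For the market parameters used by LGW, this constant is about $0.05$. One should therefore not expect to see the effect there at moderate $N$. Their test payoff also changes sign, so it is outside Assumption 2. Our results are asymptotic, and we report no numerical experiments.

## 4. Proofs of Theorems 1 and 2

We first introduce the random walk. The upper bounds then follow from Proposition 1. The lower bound for $\mathcal E$ needs only one exceptional path, while the lower bound for the price rests on Proposition 2.

### 4.1. Extra notation for the proofs

#### 4.1.1. The tracer

Write $\mathbb P^M,\mathbb E^M$ for conditioning on all the simulations. Under $\mathbb P^M$, let $I_{-1}$ be uniform on $\{1,\dots,M\}$, and let $(I_k)$ be the Markov chain that moves from $I_{k-1}$ to $I_k$ with matrix $P_k$. Thus at each date the *tracer* picks a path uniformly in its current cell and follows it for one step. Each $I_k$ is uniform under $\mathbb P^M$. Set

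$$V_k=X_k^{I_{k-1}},\qquad \eta_k=\Delta W_k^{I_k},$$

and let $n_k$ be the number of paths in the cell of $V_k$ at time $t_k$.

Let $\mathcal F_k$ be generated by the $\Delta W_j^m$ with $j<k$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $I_{-1},\dots,I_k$. Since $P_0,\dots,P_k$ are $\mathcal F_k$-measurable, the increments $(\Delta W_k^m)_m$ are independent of $\mathcal G_k$. Hence the $\eta_k$ are independent $\mathcal N(0,h\,\mathrm{Id})$ variables under $\mathbb P$. We realize them as the increments of a Brownian motion $\overline W$.

Changing paths moves the tracer by at most $\sqrt d\,\delta$, so

$$|V_k-V_j-(\overline W_{t_k}-\overline W_{t_j})|\le C(t_k-t_j),\qquad j\le k.\tag{6}$$

The independence properties and (6) also hold for a tracer started at date $k$, with $I_{k-1}$ drawn from an $\mathcal F_k$-measurable law.

#### 4.1.2. Standard inequalities

Besides Hoeffding's inequality, we use the following facts (see Boucheron *et al.* 2013; Dembo and Zeitouni 1998). Write $\mathcal I(\psi)=\frac12\int|\dot\psi|^2\,\mathrm dt$.

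**(T1)** If $S$ is a sum of independent variables in $[0,b]$, then $\mathbb P(S\ge2\mathbb ES+bx)\le e^{-x}$. The same holds for adapted variables, with $\mathbb ES$ replaced by a deterministic bound on the sum of the conditional means. If $S$ is binomial, then $\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}$.

**(T2)** If $F$ is a $D$-Lipschitz function of a $\mathcal N(0,h\,\mathrm{Id})$ vector, then $\mathbb Ee^{x(F-\mathbb EF)}\le e^{x^2D^2h/2}$ for all real $x$.

**(T3)** If $\psi(0)=0$, then $\mathbb P(\sup|W-\psi|\le b)\ge e^{-\mathcal I(\psi)}\mathbb P(\sup|W|\le b)$ on any bounded time interval starting at $0$. This follows from the Cameron–Martin formula and symmetry.

**(T4)** For closed $F\subset C([0,1],\mathbb R^d)$, Schilder's theorem gives

$$\limsup N^{-1/2}\log\mathbb P(N^{-1/4}W\in F)\le-\inf\{\mathcal I(\psi):\psi\in F,\ \psi(0)=0\}.$$

#### 4.1.3. One-step comparison

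For $\theta\in\Theta$, we have $|\theta\cdot\xi_k^m|\le C\sqrt{h\log N}\to0$. The operator

$$S_ku=\max_{\theta\in\Theta}P_k\big(u\,(1+C_fh+\theta\cdot\xi_k)\big)$$

is therefore monotone and subadditive. Fix $\theta_0\in\Theta$. Let $U_k^m=g(\xi_k^m)$ if path $m$ is alone in its cell at $t_k$, and $U_k^m=\theta_0\cdot\xi_k^m$ otherwise.

**Lemma 1.** *One has $0\le\widehat Y_k\le C2^N$ and*

$$P_k\big(\widehat Y_{k+1}e^{U_k-Ch\log N}\big)\le\widehat Y_k\le S_k\widehat Y_{k+1}.\tag{7}$$

*Consequently,*

$$\widehat Y_0\ge N^{-C}\,\mathbb E^M\Big[\phi(V_N)\exp\sum_{k<N}U_k^{I_k}\Big].\tag{8}$$

**Proof.** Assumption 1 gives $|f(y,z)-g(z)|\le C_f|y|$. Also $hg(\widehat Z_k)=\max_\theta P_k(\widehat Y_{k+1}\,\theta\cdot\xi_k)$, which is constant on cells. If $\widehat Y_{k+1}\ge0$, we obtain the upper bound in (7), and

$$\widehat Y_k\ge\max_\theta P_k\big(\widehat Y_{k+1}(1-C_fh+\theta\cdot\xi_k)\big)\ge0.$$

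Choose the maximizing $\theta$ in cells with one path and $\theta_0$ elsewhere. Then use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Backward induction gives all the assertions. □

### 4.2. Propagation of the error

Let $\mathcal T=\#\{k<N:n_k<N^8\}$.

**Lemma 2.** *For every $\gamma>0$,*

$$\limsup N^{-1/2}\log\mathbb E\big[e^{\gamma\sqrt h\,\mathcal T}\mathbf 1_{\mathcal T\ge1}\big]\le\Gamma(\gamma,\lambda).$$

**Proof.** If $\lambda=0$, use $\mathcal T\le N$. Suppose that $\lambda>0$. It is enough to prove that, for $0\le u<1$,

$$\limsup N^{-1/2}\log\mathbb P(\mathcal T\ge1,\ h\mathcal T\ge u)\le-\lambda-\frac\lambda4\log\frac1{1-u}.\tag{9}$$

Indeed, splitting the range of $h\mathcal T$ into $n$ equal intervals then gives the bound $\Gamma(\gamma,\lambda)+\gamma/n$ for every $n$.

Fix $0<\lambda_1<\lambda_2<\lambda$. For $k\ge1$, each cell meeting the centred ball of radius $\sqrt{2\lambda_2t_k}\,N^{1/4}$ has expected occupancy at least $\exp\{(\lambda-\lambda_2+o(1))\sqrt N\}$. There are polynomially many such cells. By (T1), outside an event of probability $e^{-N}$, they all contain at least $N^8$ paths. Also $n_0=M\ge N^8$. Outside that event, (6) shows that $n_k<N^8$ implies $k\ge1$ and

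$$|\overline W_{t_k}|\ge\sqrt{t_k}\,\big(\sqrt{2\lambda_2}\,N^{1/4}-C\big).$$

A union bound gives $\mathbb P(\mathcal T\ge1)\le e^{-\lambda_1\sqrt N}$. This proves (9) for $u=0$.

Now let $0<v<u$. Outside an event of probability $e^{-cN}$, the oscillation of $\overline W$ on each time step is at most 1. Discard the dates $t_k<(u-v)/2$. Outside the two exceptional events, $h\mathcal T\ge u$ then implies that $N^{-1/4}\overline W$ belongs to

$$F=\big\{\psi:\ \mathrm{Leb}\{t\le1:|\psi(t)|^2\ge2\lambda_1t\}\ge v\big\}.$$

This set is closed, by Fatou's lemma.

Take $\psi\in F$ with $\psi(0)=0$ and finite energy. Put $r(t)=|\psi(t)|/\sqrt t$ and $r_*=\sqrt{2\lambda_1}$. Then $r(0+)=0$ and, almost everywhere,

$$\tfrac12|\dot\psi|^2\ge\tfrac12\Big(\sqrt t\,\dot r+\frac r{2\sqrt t}\Big)^2\ge\max\Big\{r\dot r,\ \frac{r\dot r}2+\frac{r^2}{8t}\Big\}.$$

Let $\Phi(r)=\{r^2+(r\wedge r_*)^2\}/4$. Use the first bound where $r<r_*$ and the second elsewhere, recalling that $\dot r=0$ almost everywhere on $\{r=r_*\}$. This yields

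$$\tfrac12|\dot\psi|^2\ge\frac{\mathrm d}{\mathrm dt}\Phi(r)+\frac{\lambda_1}{4t}\mathbf 1_{r\ge r_*}.$$

Integrate up to the last time at which $r\ge r_*$. Since $\Phi(r_*)=\lambda_1$ and $1/t$ is decreasing,

$$\mathcal I(\psi)\ge\lambda_1+\frac{\lambda_1}4\int_{1-v}^1\frac{\mathrm dt}t.$$

Apply (T4), and let $v\uparrow u$ and $\lambda_1\uparrow\lambda$. □

**Lemma 3.** *Fix $p\in(1,2]$. There are positive $\mathcal F_{k+1}$-measurable vectors $H_k$, constant on the cells at $t_k$, such that $(S_ku)^p\le H_kP_k(u^p)$ for all $u\ge0$. For each fixed $r\ge1$, they satisfy*

$$\mathbb E\big[(H_k^{I_k})^r\,\big|\,\mathcal G_k\big]\le\exp\big(rp\kappa\sqrt h\,\mathbf 1_{n_k<N}+Ch\big).\tag{10}$$

**Proof.** Let $p'$ be conjugate to $p$. Apply Hölder's inequality in each cell, together with $(1+x)^{p'}\le1+p'x+Cx^2$ for $|x|\le1/2$. This gives the first assertion with

$$H_k=\exp\big\{p\,g(P_k\xi_k)+C(h+P_k|\xi_k|^2)\big\}.$$

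The exponent tends to zero uniformly, so

$$H_k^r\le1+rp\,g(P_k\xi_k)+C(h+P_k|\xi_k|^2).$$

Given $\mathcal G_k$, the vector $(P_k\xi_k)^{I_k}$ is an average of $n_k$ independent centred clipped increments. By convexity, the conditional mean of $g$ at this vector is at most $\mathbb Eg(\xi_k^1)\le\kappa\sqrt h+Ch$. It is also at most $C\sqrt{h/n_k}$, which is at most $Ch$ if $n_k\ge N$. □

*Remark 3.* With $p=2$, (7) and (10) give $\mathbb E\|\widehat Y_k\|_{2,M}^2\le C$ in two situations. The first is that of a singleton $\Theta$, so that $f$ is affine in $z$ and $\kappa=0$. The second is that every occupied cell contains at least $N$ paths. The proof allows $\mathcal F_k$-measurable partitions, such as the cells with equal numbers of paths of Bouchard and Warin (2012).

We compare (4) with its infinite-sample version. Let $\Pi_k$ be the conditional expectation given the cell containing $X_k^1$. Define functions $\bar y_k,\bar z_k$, constant on cells for $k<N$, by $\bar y_N=\phi$ and

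$$h\bar Z_k^1=\Pi_k(\bar Y_{k+1}^1\xi_k^1),\qquad \bar Y_k^1=\Pi_k\big(\bar Y_{k+1}^1+hf(\bar Y_{k+1}^1,\bar Z_k^1)\big),$$

where $\bar Y_k=\bar y_k(X_k)$ and $\bar Z_k=\bar z_k(X_k)$.

**Lemma 4.** *The variables $\bar Y_k^m$ are uniformly bounded. The criterion $\mathcal E$, with $(\bar Y,\bar Z)$ in place of $(\widehat Y,\widehat Z)$, is $O(h)$.*

**Proof.** We follow the usual stability argument and drop the index 1. Since $\pm f(y,z)\le C_f|y|+g(\pm z)$,

$$|\bar Y_k|\le\max_\theta\Pi_k\big(|\bar Y_{k+1}|(1+C_fh+\theta\cdot\xi_k)\big)\le(1+C_fh)\|\bar Y_{k+1}\|_\infty.$$

This proves boundedness.

Set $D_k=\bar Y_k-y_k(X_k)$ and $D_k'=\bar Z_k-z_k(X_k)$. The Lipschitz bounds recalled after (3) give

$$|D_k-\Pi_kD_k|+\sqrt h\,|D'_k-\Pi_kD'_k|\le C\delta.$$

We have $h\Pi_kD_k'=\Pi_k(D_{k+1}\xi_k)$. The coordinates of $\xi_k$ are centred, orthogonal, independent of $X_k$, and of variance at most $h$. Bessel's inequality therefore gives

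$$h\mathbb E|D'_k|^2\le\mathbb ED_{k+1}^2-\mathbb E(\Pi_kD_{k+1})^2+C\delta^2.$$

The Lipschitz property of $f$ and Young's inequality give

$$\mathbb ED_k^2\le\mathbb E(\Pi_kD_{k+1})^2+Ch\,\mathbb ED_{k+1}^2+\tfrac h2\mathbb E|D'_k|^2+C\delta^2.$$

Adding the two, we get

$$\mathbb ED_k^2+\tfrac h2\mathbb E|D_k'|^2\le(1+Ch)\mathbb ED_{k+1}^2+C\delta^2.$$

Gronwall's lemma bounds the criterion by $CN\delta^2\le Ch$. □

**Proposition 1.** *For each fixed $p\in(1,2]$,*

$$\max_k\mathbb E\|\widehat Y_k-\bar Y_k\|_{p,M}^p\le CN^{-2p}+e^{(\Gamma(p\kappa,\lambda)+o(1))\sqrt N}.$$

*Moreover,*

$$\max_k\mathbb E\|\widehat Z_k-\bar Z_k\|_{2,M}^2\le CN^{-2}+e^{(\Gamma(2\kappa,\lambda)+o(1))\sqrt N}.$$

**Proof.** Consider the residuals

$$\varrho_k=\big|P_k(\bar Y_{k+1}+hf(\bar Y_{k+1},\bar Z_k))-\bar Y_k\big|+\big|P_k(\bar Y_{k+1}\xi_k)-h\bar Z_k\big|.$$

They are bounded by $C$. Given the cell of each path at $t_k$, both terms are norms of averages of independent, centred, bounded variables. Apply Hoeffding's inequality and a union bound over $k$ and $m$. Outside an event of probability $e^{-cN^2}$, we obtain

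$$\varrho_k^m\le b_k^m:=N^{-3}+C\,\mathbf 1\{\text{the cell of }X_k^m\text{ contains fewer than }N^8\text{ paths}\}.$$

By Lemma 1, the exceptional event makes a negligible contribution to the moments.

Put $E_k=\widehat Y_k-\bar Y_k$. Then

$$|h(\widehat Z_k-\bar Z_k)-P_k(E_{k+1}\xi_k)|\le\varrho_k.\tag{11}$$

Assumption 1 gives, for both signs,

$$\pm E_k\le P_k(\pm E_{k+1}+C_fh|E_{k+1}|)+g\big(P_k(\pm E_{k+1}\xi_k)\big)+C\varrho_k\le S_k|E_{k+1}|+C\varrho_k.$$

Since $E_N=0$, monotonicity and subadditivity yield, outside the exceptional event,

$$|E_k|\le C\sum_{j=k}^{N-1}S_k\cdots S_{j-1}b_j.\tag{12}$$

Write $\mathcal H=\prod_{i=k}^{j-1}H_i^{I_i}$. Iterating Lemma 3 gives

$$\mathbb E\|S_k\cdots S_{j-1}b_j\|_{p,M}^p\le CN^{-3p}\,\mathbb E[\mathcal H\mathbf 1_{\mathcal T=0}]+C\,\mathbb E[\mathcal H\mathbf 1_{\mathcal T\ge1}].$$

By (10), $\mathbb E[\mathcal H^re^{-rp\kappa\sqrt h\mathcal T}]\le C$ for each fixed $r\ge1$, uniformly in $k$ and $j$. Hence the first expectation on the right is bounded. For the second, Hölder's inequality with conjugate exponents $r,r'$ gives

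$$\mathbb E[\mathcal H\mathbf 1_{\mathcal T\ge1}]\le C\Big(\mathbb E\big[e^{r'p\kappa\sqrt h\mathcal T}\mathbf 1_{\mathcal T\ge1}\big]\Big)^{1/r'}.$$

Apply Lemma 2 and let $r'\downarrow1$. Summing in (12) costs at most a factor $N^p$, which proves the first estimate.

By (11), $|\widehat Z_k-\bar Z_k|\le N(P_k|E_{k+1}|+\varrho_k)$. Also $\mathbb E\|b_k\|_{2,M}^2\le CN^{-6}+C\,\mathbb P(\mathcal T\ge1)$. The second estimate now follows from the first, with $p=2$, and Lemma 2. □

**Proof of the upper bounds in Theorems 1 and 2.** Lemma 4 and Proposition 1 give

$$\mathcal E\le Ch+e^{(\Gamma(2\kappa,\lambda)+o(1))\sqrt N}.$$

This proves Theorem 2(b) and the upper bound in Theorem 2(a).

If $\lambda>c_*\kappa$, choose $p\in(1,2]$ with $\Gamma(p\kappa,\lambda)<0$. Then $\mathbb E|\widehat Y_0-\bar y_0(0)|=O(N^{-2})$, while $|\bar y_0(0)-Y_0|=O(\sqrt h)$. This is Theorem 1(b). The upper bound in Theorem 1(a) follows from Proposition 1 and Markov's inequality, with $p$ close to 1. □

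### 4.3. Lower bound for the mean squared error

For $0<s<1$, set

$$\psi_s(t)=\sqrt2\,\min(t/\sqrt s,\sqrt t)\,\mathbf e,\qquad\text{so that}\qquad\mathcal I(\psi_s)=1+\tfrac14\log(1/s).$$

**Proof of the lower bound in Theorem 2(a).** Fix $\lambda<\lambda_1<\lambda_2$ and $\varepsilon>0$, and let $k=\lceil sN\rceil$. By (T3), path 1 stays within distance 1 of $\sqrt{\lambda_2}N^{1/4}\psi_s$ with probability at least $c\exp\{-\lambda_2\mathcal I(\psi_s)\sqrt N\}$.

Independently, with probability tending to one, all other paths satisfy $|X_j^m|\le\sqrt{2\lambda_1t_j}\,N^{1/4}$ at all dates. On these two events, path 1 is alone at every date $j\ge k$, and $\phi(X_N^1)\ge c$.

By (T2), $\sum_{j\ge k}g(\xi_j^1)\ge(\kappa(1-s)-\varepsilon)\sqrt N$ outside an event of probability $e^{-cN}$. Thus (7) and exchangeability give

$$\mathbb E\|\widehat Y_k\|_{2,M}^2=\mathbb E(\widehat Y_k^1)^2\ge N^{-C}\exp\big\{(2\kappa(1-s)-2\varepsilon-\lambda_2\mathcal I(\psi_s))\sqrt N\big\}.$$

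Let $\varepsilon\downarrow0$ and $\lambda_2\downarrow\lambda$, and optimize over $s$. Since $y_k$ is bounded and $\Gamma(2\kappa,\lambda)>0$, the lower bound for $\mathcal E$ follows. □

### 4.4. Lower bound for the price

The event just used is rare. To treat a typical sample, we let the tracer follow the boundary by changing paths. The first ingredient says that its increments are nearly Gaussian under $\mathbb P^M$ when its starting law is well spread.

**Lemma 5.** *Start the tracer at date $k$ from an $\mathcal F_k$-measurable law $\nu$, and put $\alpha=\max_m\nu(m)$. Let $G(x,v_k,\dots,v_{l-1})$ be bounded, measurable and $D$-Lipschitz in each $v_i$. Let $\bar G(x)$ be its mean for independent $\mathcal N(0,h\,\mathrm{Id})$ arguments $v_i$. Then, for $b>0$,*

$$\mathbb P\Big(\mathbb E^MG(V_k,\eta_k,\dots,\eta_{l-1})\le\sum_m\nu(m)\bar G(X_k^m)-b\ \Big|\ \mathcal F_k\Big)\le\exp\Big(-\frac{b^2}{2\alpha D^2(t_l-t_k)}\Big).$$

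**Proof.** Let $G_i$ be obtained by integrating out $v_i,\dots,v_{l-1}$, and set $\Psi_i=\mathbb E^MG_i(V_k,\eta_k,\dots,\eta_{i-1})$. This variable is $\mathcal F_i$-measurable. We have $\Psi_{i+1}=\sum_mF_m(\Delta W_i^m)$, where

$$F_m(v)=\mathbb E^M\big[\mathbf 1_{I_i=m}\,G_{i+1}(V_k,\eta_k,\dots,\eta_{i-1},v)\big].$$

The function $F_m$ is $\mathcal F_i$-measurable and $D\mu_i(m)$-Lipschitz, with $\mu_i=\nu P_k\cdots P_i$. Averaging cannot increase a maximum, so $\sum_m\mu_i(m)^2\le\alpha$. Moreover, $\mathbb E[\Psi_{i+1}|\mathcal F_i]=\Psi_i$. Independence and (T2) give

$$\mathbb E\big[e^{x(\Psi_{i+1}-\Psi_i)}\,\big|\,\mathcal F_i\big]\le e^{x^2\alpha D^2h/2}.$$

Iterate over $i$ and apply the exponential Markov inequality. □

We use the scales

$$\Lambda=\log(M\delta^d),\qquad\rho(t)=\sqrt{2\Lambda t},\qquad\ell=(\log N)^{1/4},\qquad w=\frac{\ell^2}{\sqrt\Lambda},\qquad\tau=\frac{\ell^3}\Lambda.$$

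Assumption 3 gives $\frac12\log N\le\Lambda\le C\sqrt N$, $\log(MN)\le C\Lambda$ and $\Lambda/\sqrt N\to\lambda$. Consequently,

$$cN^{-1/4}\le w\le\sqrt2,\qquad\tau=o(w),\qquad N\tau\ge c\sqrt N,\qquad w^2/\tau=\ell,\qquad\rho(\tau)\to\infty.$$

The expected occupancy of a cell at time $t$ is the average over that cell of

$$(2\pi t)^{-d/2}\exp\Big(\frac{\rho(t)^2-|x|^2}{2t}\Big).\tag{13}$$

The conditional probability that a path enters a given cell in one step is at most

$$p_N:=\delta^d(2\pi h)^{-d/2}\le CN^{-1/2}.$$

Choose $0=k_0<\dots<k_J=N$ so that each block $[t_{k_j},t_{k_{j+1}}]$ has length between $\tau$ and $2\tau$. Define a continuous function $\zeta$ on $[0,1]$ as follows. It equals $0$ at time $0$ and $-8$ at the other block endpoints. It equals $8$ at distance at least $\tau/\sqrt\ell$ from all endpoints, and it is affine on the remaining intervals. Fix $s\in(0,1)$ and put

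$$\psi=\sqrt\Lambda\,\psi_s+w\zeta\,\mathbf e.$$

Since $|w\dot\zeta|\le16\sqrt{\Lambda/\ell}$, we have $|\dot\psi|\le C\sqrt\Lambda$ and $\mathcal I(\psi)=\Lambda(\mathcal I(\psi_s)+o(1))$.

**Proposition 2.** *With probability tending to one,*

$$\mathbb P^M\big(|V_k-\psi(t_k)|\le3w\text{ for all }k\le N\big)\ge\exp\{-\Lambda(\mathcal I(\psi_s)+o(1))\}.$$

**Proof.** *Step 1: two properties of the sample.* Call a cell *inner* at date $k\ge1$ if it meets $\{|x|\le\rho(t_k)-2w\}$. Its points satisfy $|x|\le\rho(t_k)-w$, so by (13) its expected occupancy is at least $ce^{\ell^2/\sqrt2}$. There are polynomially many inner cells, and $e^{\ell^2/2}/\log N\to\infty$. By (T1) and Gaussian tails, with probability tending to one,

$$\text{all inner cells contain at least }e^{\ell^2/2}\text{ paths},\qquad\max_{k,m}|\Delta W_k^m|\le C\sqrt{h\Lambda}.\tag{14}$$

*Step 2: reduction to one block.* Let $\mathcal A_j$ be the event that $|V_k-\psi(t_k)|\le3w$ throughout block $j$, and that this distance is at most $w$ at $k=k_{j+1}$. Let $\mathcal I_j\le C\ell^3$ be the energy of $\psi$ on that block.

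When $\mathbb P^M(\mathcal A_0\cap\dots\cap\mathcal A_{j-1})>0$, let $\nu_j$ be the $\mathbb P^M$-law of $I_{k_j-1}$ given this intersection. Both this condition and $\nu_j$ are $\mathcal F_{k_j}$-measurable. The law $\nu_j$ charges only paths within distance $w$ of $\psi(t_{k_j})$, and $\nu_0$ is uniform.

We shall show that, on (14) and outside an event of probability $o(1/N)$, uniformly in $j$, the tracer started from $\nu_j$ satisfies

$$\mathbb P^M(\mathcal A_j)\ge e^{-\mathcal I_j-C\ell^2}.\tag{15}$$

The Markov property and a union bound then prove the proposition, because $J\le N$ and $J\ell^2\le\Lambda/\ell=o(\Lambda)$.

*Step 3: spreading the law.* Put $K=\lceil\ell^{3/2}\rceil$ and $k'=k_j+K+1$. On (14), the tracer and $\psi$ move by at most $CK\sqrt{h\Lambda}=o(w)$ between dates $k_j$ and $k'$. Thus, $\mathbb P^M$-almost surely,

$$|V_k-\psi(t_k)|\le2w\qquad(k_j\le k\le k').\tag{16}$$

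If $j\ge1$, then $|\psi(t_{k_j})|\le\rho(t_{k_j})-8w$, so all the cells visited at these dates are inner.

Let $\mu_k$ be the $\mathbb P^M$-law of $I_k$, and let $\alpha_k=\max_m\mu_k(m)$. The mass arriving in a cell $Q$ at the next date is $\sum_m\mu_k(m)\mathbf 1_Q(X_{k+1}^m)$. Given $\mathcal F_k$, this is a sum of independent variables in $[0,\alpha_k]$, with mean at most $p_N$. Apply (T1) with $x=(\log N)^2$ to all inner cells and all these dates. For $j\ge1$, on (14) and outside an event of probability $o(1/N)$, we get

$$\alpha_{k+1}\le e^{-\ell^2/2}\big(2p_N+\alpha_k(\log N)^2\big)\le p_N+e^{-\ell^2/3}\alpha_k.$$

After $K$ steps,

$$\alpha_{k'-1}\le2p_N+e^{-K\ell^2/3}\le\exp(-\ell^{7/2}/4).\tag{17}$$

For $j=0$, the final bound in (17) holds because the law is uniform.

*Step 4: following the curve.* Properties (16) and (17) define an $\mathcal F_{k'}$-measurable event, on which we now work. Put $l=k_{j+1}$. For $|x-\psi(t_{k'})|\le2w$ and $t\in[t_{k'},t_l]$, let

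$$\psi^x(t)=\psi(t)+\frac{t_l-t}{t_l-t_{k'}}\big(x-\psi(t_{k'})\big).$$

This curve joins $x$ to $\psi(t_l)$. Since $t_l-t_{k'}\ge\tau/2$, its energy is at most $(\sqrt{\mathcal I_j}+C\sqrt\ell)^2\le\mathcal I_j+C\ell^2$. Define

$$G(x,v)=\Big(1-\frac2w\max_{k'\le i\le l}\big|x+v_{k'}+\dots+v_{i-1}-\psi^x(t_i)\big|\Big)^+.$$

This function takes values in $[0,1]$ and is $(2/w)$-Lipschitz in each $v_i$. By (6), (16) and $\tau=o(w)$, the inequality $G(V_{k'},\eta)>0$ implies $\mathcal A_j$. By (T3) and $w^2/\tau\to\infty$,

$$\bar G(x)\ge\tfrac12e^{-\mathcal I_j-C\ell^2}\,\mathbb P\Big(\sup_{t\le2\tau}|W_t|\le w/4\Big)\ge\tfrac14e^{-\mathcal I_j-C\ell^2}=:2b.$$

Here $b\ge e^{-C\ell^3}$. Lemma 5 and (17) show that $\mathbb E^MG(V_{k'},\eta)\ge b$, except with conditional probability at most

$$\exp\big(-c\,e^{\ell^{7/2}/4-C\ell^3}\big)=o(1/N).$$

This proves (15). □

**Proof of the lower bound in Theorem 1(a).** Fix $\varepsilon>0$. We first show that a tracer following $\psi$ is alone at most dates after $s$. For a cell $Q$ at date $k\ge1$, put

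$$q_k(Q)=\sum_m\mathbb P(X_k^m\in Q\mid X_{k-1}^m).$$

Call $Q$ *outer* if $t_k\ge s$ and $Q$ meets $\{\rho(t_k)+2w\le|x|\le N\}$. By (13), an outer cell has $\mathbb Eq_k(Q)\le Ce^{-\ell^2}$. The summands of $q_k(Q)$ are independent and lie in $[0,p_N]$. Hence (T1) and a union bound show that, with probability tending to one,

$$q_k(Q)\le\varepsilon\quad\text{for all outer cells at all dates}.\tag{18}$$

Let $Q_k$ be the cell of $V_k$. Given $\mathcal G_{k-1}$ and $\eta_{k-1}$, both $Q_k$ and $q_k(Q_k)$ are known, and the other paths still have independent Gaussian increments. The conditional probability of $\{n_k\ge2\}$ is therefore at most $q_k(Q_k)$. By the adapted form of (T1), the event

$$\mathcal B_1=\big\{\#\{1\le k<N:n_k\ge2,\ q_k(Q_k)\le\varepsilon\}\ge3\varepsilon N\big\}$$

has probability at most $e^{-\varepsilon N}$.

Given $\mathcal G_k$, the variable $U_k^{I_k}$ is a $C$-Lipschitz function of $\eta_k$, with mean $(\kappa+o(1))\sqrt h\,\mathbf 1_{n_k=1}$. By (T2), the event

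$$\mathcal B_2=\Big\{\sum_{k<N}U_k^{I_k}<\kappa\sqrt h\,\#\{k<N:n_k=1\}-\varepsilon\sqrt N\Big\}$$

has probability at most $e^{-cN}$. Markov's inequality now shows that, with probability tending to one,

$$\mathbb P^M(\mathcal B_1\cup\mathcal B_2)\le e^{-cN}.\tag{19}$$

Take a sample satisfying (18), (19) and the bound of Proposition 2. A tracer within $3w$ of $\psi$ is in an outer cell whenever $t_k\ge s$ and $\zeta(t_k)=8$. There are $(1-s-o(1))N$ such dates. Outside $\mathcal B_1$, the tracer is therefore alone at no fewer than $(1-s-4\varepsilon)N$ dates. It also satisfies $V_N\cdot\mathbf e\ge\sqrt{2\Lambda}-11w\to\infty$, so $\phi(V_N)\ge c$. By (8),

$$\widehat Y_0\ge N^{-C}\,e^{(\kappa(1-s-4\varepsilon)-\varepsilon)\sqrt N}\Big(e^{-\Lambda(\mathcal I(\psi_s)+o(1))}-e^{-cN}\Big).$$

Since $\Lambda/\sqrt N\to\lambda$, the term $e^{-cN}$ is negligible. Let $\varepsilon\downarrow0$ and optimize over $s$ to obtain (5) with $\gamma=\kappa$. This completes the proofs of Theorems 1 and 2. □

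## 5. Proofs of Theorems 3 and 4

In this section $f=|z|$, $\phi=1$ and $L=\log N$.

### 5.1. Dependence on the truncation level

**Proof of Theorem 3.** Since $f\ge0$, induction gives $1\le\widehat Y_j^B\le B$ and $\widehat Y_j^B\ge P_j\widehat Y_{j+1}^B$. In particular, $\widehat Y_0^B$ is at least the average of $\widehat Y_k^B$ over the paths.

Write $\xi_{1,j}$ for the first coordinate of $\xi_j$. Since $|P_j(\widehat Y_{j+1}^B\xi_{1,j})|\le BR_0\sqrt h$, clipping $\widehat Z$ loses at most a factor $R_0$:

$$h|\widehat Z_j^B|\ge|P_j(\widehat Y_{j+1}^B\xi_{1,j})|/R_0.$$

Set $\chi_j=\operatorname{sign}(P_j\xi_{1,j})\,\xi_{1,j}/R_0$, so that $|\chi_j|\le\sqrt h$. The sign is constant on cells, and hence

$$\widehat Y_j^B\ge B\wedge P_j\big(\widehat Y_{j+1}^B(1+\chi_j)\big).$$

Let $k'=k+\lceil NL^{-2}\rceil$ and $\pi_j=\prod_{i=k}^{j-1}(1+\chi_i^{I_i})$. Backward induction and the concavity of $x\mapsto B\wedge x$ give

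$$\widehat Y_k^{B,m}\ge\mathbb E^M[\,\Xi\mid I_{k-1}=m],\qquad\Xi=\min\Big(\pi_{k'},\ B\min_{k\le j<k'}\pi_j\Big).\tag{20}$$

By exchangeability within a cell,

$$\mathbb E[\chi_j^{I_j}\mid\mathcal G_j]=R_0^{-1}\,\mathbb E\big[|(P_j\xi_{1,j})^{I_j}|\ \big|\ \mathcal G_j\big]\ge cR_0^{-1}\sqrt{h/n_j}.$$

The last step uses $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}$. The sum of the squares of the $\chi_j^{I_j}$ over $k\le j<k'$ is at most $2L^{-2}$. Apply Doob's inequality and $\log(1+x)\ge x-x^2$. With conditional probability $1-o(1)$ given $\mathcal G_k$, uniformly, we obtain

$$\log\pi_j\ge cR_0^{-1}\sum_{i=k}^{j-1}\sqrt{h/n_i}-0.1\qquad(k\le j\le k').\tag{21}$$

Put $n_*=NL^{-8}$, and define $r>0$ by $M\delta^de^{-r^2/(2t_k)}=n_*$. Then $r\to\infty$ and $r\le C\sqrt L$. The event $\mathcal D=\{r\le|V_k|\le r+1\}$ belongs to $\mathcal G_k$. As $V_k$ has the law of $W_{t_k}$,

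$$\mathbb P(\mathcal D)\ge\frac cr\,e^{-r^2/(2t_k)}\ge\frac{cN}{M\delta^dL^9}.\tag{22}$$

Given $\mathcal D$, (6) shows that the maximal displacement of the tracer up to date $k'$ is of order $1/L=o(1/r)$ in probability. So it stays in $\{r-1/r\le|x|\le r+2\}$ with probability $1-o(1)$.

At these dates, a cell meeting this shell has expected occupancy at most $Cn_*$, because $r^2(t_{k'}-t_k)\to0$. By (T1), all such cells contain at most $Cn_*$ paths, outside an event of probability $N^Ce^{-n_*}=o(\mathbb P(\mathcal D))$.

Consequently, given $\mathcal D$ and with probability $1-o(1)$, (21) yields $\min_j\pi_j\ge0.9$ and

$$\log\pi_{k'}\ge cR_0^{-1}NL^{-2}\sqrt{h/n_*}-0.1\ge cL^{3/2}\ge\log B.$$

On that event $\Xi\ge0.9B$. By (20) and $B\ge2$,

$$\mathbb E\big[\widehat Y_k^{B,I_{k-1}}-1\,\big|\,\mathcal D\big]\ge0.8B-1\ge0.3B.$$

The index $I_{k-1}$ is uniform under $\mathbb P^M$, and $\widehat Y_k^B\ge1$. Both assertions now follow from (22), using Jensen's inequality for the first. □

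### 5.2. Other vector spaces of functions

**Proof of Theorem 4.** Take $k_*=\lceil NL^{-2}\rceil$ in cases (a) and (b), and $k_*=N$ in case (c). Put $t_*=t_{k_*}$ and $k_\circ=k_*-\lceil k_*L^{-6}\rceil$. Let $m_*$ be the path with the largest first coordinate at $t_*$. With probability tending to one, the following hold:

(i) $|X_k^m|\le C\sqrt{t_*L}$ for all $m$ and all $k\le k_*$;

(ii) for $k_\circ\le k\le k_*$, the first coordinate of $X_k^{m_*}$ exceeds those of all other paths by at least $\sqrt{t_*}L^{-2}$;

(iii) $\prod_{k=k_\circ}^{k_*-1}(1+|\xi_k^m|)\ge\exp(c\sqrt NL^{-8})$ for all $m$.

Property (i) follows from Gaussian tails. For (iii), apply (T1) to the number of dates with $|\xi_k^m|\ge\sqrt h$, and take a union bound over $m$.

For (ii), condition on the second largest value $x$ among $M$ independent standard Gaussians. The largest is then a Gaussian conditioned to exceed $x$. The Gaussian hazard rate at $y$ is at most $1+|y|$, and $|x|\le C\sqrt L$ with probability tending to one. So the gap exceeds $2L^{-2}$ with probability tending to one. Finally, with probability tending to one, no path moves by more than $C\sqrt{t_*}L^{-5/2}$ between dates $k_\circ$ and $k_*$. This gives (ii).

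*Case (b).* One has $\widehat Y_k\ge1$, and $\widehat Y_0$ is at least the average of any $\widehat Y_k$. By (i) and (ii), path $m_*$ is alone in its cell for $k_\circ\le k\le k_*$. Thus (2) and (iii) give

$$\widehat Y_0\ge M^{-1}\,\widehat Y_{k_*}^{m_*}\exp(c\sqrt NL^{-8}).\tag{23}$$

This exceeds every power of $N$.

*Case (a).* The estimates are non-negative and vanish outside the domain at dates $k<N$. By (i), all paths are in the domain up to date $k_*$, so (23) still holds.

Extend the grid to $\mathbb R^d$, and start the tracer from $m_*$ at date $k_*$. Since $f\ge0$, the value $\widehat Y_{k_*}^{m_*}$ is at least the $\mathbb P^M$-probability that this tracer remains in the domain. By (6), (i) and $a_N\to\infty$, the expectation of that probability tends to one. Hence $\widehat Y_{k_*}^{m_*}\ge1/2$ with probability tending to one, and (23) applies.

*Case (c).* Now $P_k$ is an orthogonal projection of $\mathbb R^M$ that fixes constants. Let $|\cdot|_1$ and $|\cdot|_2$ be the unnormalized norms, and put $G_k=h|\widehat Z_k|$, a non-negative vector. Since $\widehat Y_k=P_k(\widehat Y_{k+1}+G_k)$ and $P_k$ preserves averages,

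$$\widehat Y_0=1+M^{-1}\sum_k|G_k|_1.$$

It follows that

$$|G_k|_2\le M\widehat Y_0,\qquad|\widehat Y_k|_2\le\sqrt M+\sum_j|G_j|_2\le M\widehat Y_0.\tag{24}$$

Fix $k_\circ\le k<N$. By (i) and (ii), an affine function of the first coordinate sends all the other paths into $[-1,1]$ and path $m_*$ beyond $1+cL^{-5/2}$. The Chebyshev polynomial of degree $n$ is bounded by 1 on $[-1,1]$. At $1+x$, $x>0$, it is at least $\frac12(1+\sqrt{2x})^n$. The $m_*$th coordinate vector is therefore within Euclidean distance

$$\varepsilon_N=2\sqrt M\exp(-cL^{7/4})$$

of the range of $P_k$. Hence $|(P_ku)^{m_*}-u^{m_*}|\le\varepsilon_N|u|_2$ for every $u$. Applying this to both regressions, and using (24), gives

$$\widehat Y_k^{m_*}\ge\widehat Y_{k+1}^{m_*}+|\widehat Y_{k+1}^{m_*}|\,|\xi_k^{m_*}|-C\varepsilon_NM\widehat Y_0.$$

If $C\varepsilon_NM\widehat Y_0>1/(2N)$, then $\widehat Y_0$ already exceeds every fixed power of $N$. Otherwise, backward induction from $\widehat Y_N=1$ gives

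$$\widehat Y_k^{m_*}\ge\Big(1-\frac{N-k}{2N}\Big)\prod_{j=k}^{N-1}(1+|\xi_j^{m_*}|).$$

Then (iii) and (24) yield $\widehat Y_0\ge(2M)^{-1}\exp(c\sqrt NL^{-8})$. □

## 6. Conclusion

The truncations in the algorithm of LGW are essential to its polynomial complexity. Under Assumptions 1–3, removing them raises the critical number of paths to $\exp\{(c_*\kappa+o(1))\sqrt N\}$ for the price, and doubles this exponent for the mean squared error. On the example of Theorem 3, enlarging the truncation level costs as much as their statistical error term predicts, up to logarithms.

The sharp constants are established for a Brownian forward process, a single set of paths, and cells of edge proportional to $h$. We have not determined the behaviour exactly at the thresholds, or the thresholds for jump-diffusions and for schemes that resimulate at each date.
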